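# Trading Precision for Size in the Compilation of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential approach to inference compiles a binary Bayesian network with $n$ variables and treewidth $w$ into an arithmetic circuit of size $O(n2^w)$, and bounds the circuit's rounding error using its partial derivatives. Circuits that subtract can be much smaller. We determine what this costs in precision. A circuit has *loss* at most $k$ if its relative error bound is $O(\eta^{-k})$ as the smallest network parameter $\eta$ tends to zero. We allow subtraction, real constants, and any division that stays defined when parameters vanish.

For every binary network with families of bounded size, we prove unconditionally that loss $k$, with $1\le k\le w$, requires size $2^{\,w-O(k\log(2w/k))}$. This holds when the parameters vary independently, and for two-layer diagnostic networks it also holds when they are normalized. We then construct diagnostic networks of bounded degree for which size $O(2^{\,w-\Omega(k\log(2w/k))})$ is attained for all $6\le k\le w$. The lower bound is therefore optimal up to the constant in front of $k\log(2w/k)$.

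## 1 Introduction

Take the network $A\to B$ with binary variables, and suppose we want the probability of $b$. Write $\theta_{ab}$ for $Pr(b\mid a)$. Here are two correct formulas:

$$Pr(b)=\theta_a\theta_{ab}+\theta_{\bar a}\theta_{\bar ab},\qquad\qquad Pr(b)=\theta_{\bar ab}+\theta_a(\theta_{ab}-\theta_{\bar ab}).$$

The first is the one that variable elimination produces. The second saves a multiplication. Now let $\theta_a=.999$, $\theta_{ab}=.001$ and $\theta_{\bar ab}=.5$, so that $Pr(b)=.001499$, and round each operation to three significant digits. The first formula returns $.00150$ and the second returns $.00100$. The saved multiplication has cost about $\log_{10}(1/\eta)$ digits, where $\eta=.001$ is the smallest parameter.

This paper studies that exchange on a large scale. Darwiche [3] compiles a network into a circuit of size $O(n\exp(w))$ and answers many queries by differentiating the circuit. He also observes that the derivatives yield a bound on the rounding error.

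Until recently, the main evidence that $\exp(w)$ cannot be much improved rested on the Exponential Time Hypothesis [10]. That hypothesis has been refuted (see [12]), and binary networks with bounded families now have circuits of size $2^{O(n/\sqrt{\log n})}$, even when their treewidth is linear in $n$ [17]. Such circuits rely on cancellation. But the probability of evidence is usually tiny and is used as a divisor, so it is needed with small *relative* error.

We therefore ask how far the size bound of [3] can be improved when its error bound is allowed to deteriorate by a factor of order $\eta^{-k}$. This amounts to carrying $k\log_2(1/\eta)$ extra bits. Our circuits have no branching, and they must not divide by zero when parameters vanish. For binary networks with at most $d\le w$ variables per family, the results are as follows:

1. If the parameters vary independently, as they do in the network polynomial, then every network needs size at least
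$$2^{w+1}\Big/\sum_{i\le 3dk}\binom{w+1}{i}.$$
For fixed $d$, the exponent of variable elimination is thus optimal as long as $k=o(w)$. We also prove versions for normalized parameters.

2. There are networks of bounded degree, with normalized parameters, whose optimal size lies between $2^w(2w/k)^{-6k}$ and $O\big(2^w(2w/k)^{-k/125}\big)$ for all $6\le k\le w$.

3. There are networks of bounded degree on which every circuit of size $2^{o(n)}$ needs $k=\Omega(n)$. No circuit needs more than $k=n$, so subexponential circuits for these networks have the worst possible loss up to a constant factor.

Section 2 defines circuits and their loss. Section 3 presents the lower bound, and Section 4 presents the construction that matches it. Section 5 concludes. All proofs are in the appendix, and none depends on [12] or [17].

## 2 Compilations and Their Rounding Errors

We first fix the model of computation and the measure of accuracy.

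The *family* of a variable consists of the variable and its parents. The *moral graph* joins any two variables that share a family, and the treewidth of a network is that of its moral graph. The polynomial of a network $\mathcal N$ is

$$\mathcal F=\sum_{\mathbf x}\ \prod_{x\mathbf u\sim\mathbf x}\theta_{x\mathbf u}\lambda_x ,$$

where $\mathbf x$ ranges over complete instantiations and $x\mathbf u$ over the family instantiations consistent with $\mathbf x$. Evidence $\mathbf e$ sets the indicator $\lambda_x$ to 0 if it contradicts $x$, and to 1 otherwise. A *quantification* $\Theta$ gives values to the parameters. It is *normalized* if $\sum_x\theta_{x\mathbf u}=1$ for every variable and every $\mathbf u$, in which case $\mathcal F(\mathbf e,\Theta)=Pr(\mathbf e)$.

A *domain* is a set of pairs $(\mathbf e,\Theta)$. The *free domain* allows all evidence and all parameters in $(0,1]$. The *proper domain* is its normalized part.

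**Definition 1** *A circuit is a directed acyclic graph with one output node. Its input nodes hold indicators, parameters or real constants. Each other node applies one of $+,-,\times,\div$ to two children, and the number of these operation nodes is the size of the circuit. A circuit is a compilation of $\mathcal N$ on domain $\mathcal D$ if its output equals $\mathcal F$ on $\mathcal D$ and no divisor vanishes on the closure of $\mathcal D$.*

A compilation need not be multilinear or homogeneous, and on the proper domain it may exploit normalization. The condition on divisors preserves a feature that [3] stresses: zero parameters need no special treatment.

Let $\mathsf{val}(i)$ be the value of node $i$, and let $\mathsf{pd}(i)$ be the derivative of the output with respect to that value. In the standard model of rounding [7], the result of operation $i$ is multiplied by $1+\delta_i$, where $\delta_i$ is arbitrary subject to $|\delta_i|\le\epsilon$. To first order in $\epsilon$, the worst error in the output is $\epsilon R$, where

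$$R(\mathbf e,\Theta)=\sum_{\text{operation nodes } i}|\mathsf{pd}(i)\,\mathsf{val}(i)|.$$

This is the bound used in [3, Section 5].

**Definition 2** *Let $\eta(\Theta)$ be the smallest nonzero parameter of $\Theta$. A compilation has loss at most $k$ on $\mathcal D$ if, for some constant $c$,*
$$R(\mathbf e,\Theta)\le c\,\eta(\Theta)^{-k}\,\mathcal F(\mathbf e,\Theta)\qquad\text{for all }(\mathbf e,\Theta)\in\mathcal D.$$

The constant $c$ may depend on the circuit in any way. Variable elimination has loss 0, since it gives $R=O(n)\mathcal F$. At the other extreme, every compilation on the free or proper domain has loss at most $n$, because $R$ is bounded on the compact closure of the domain and $\mathcal F\ge\eta^n$.

Loss is defined by a first-order expression, but it also constrains the actual worst-case error.

**Theorem 1 (Meaning of Loss)** *Consider a compilation without division and a constant $c'>0$. Suppose that, throughout $\mathcal D$, precision $\epsilon=c'\eta^k$ guarantees relative error at most $1/2$ in the standard model. Then the compilation has loss at most $k$ on $\mathcal D$.*

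That is, a lower bound for loss $k$ applies to every division-free circuit that is accurate in this model with $k\log_2(1/\eta)+O(1)$ bits of mantissa.

The idea that an accuracy requirement can make lower bounds provable is due to Miller [11]. He showed that a strong form of stability forces cubically many multiplications in matrix multiplication. Demmel, Dumitriu and Holtz [4] study which polynomials can be evaluated accurately at all, by examining the terms that dominate near a zero. Both works concern bounded error amplification, which corresponds to $k=0$. The errors of fast bilinear algorithms are analyzed in [1, 7], and [18] studies the precision needed by approximate bilinear algorithms. Our concern is how the smallest possible size falls as $k$ grows.

## 3 The Size of Accurate Compilations

We now state the lower bound. One version concerns *diagnostic networks*, which have a layer of parentless *causes* and a layer of childless binary *sensors*. The parents of a sensor are causes, and each cause has at least one sensor. The *cause graph* joins two causes when they share a sensor.

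We write
$$V_q(m,r)=\sum_{i\le r}\binom mi(q-1)^i$$
for the number of words of length $m$ over $q$ letters within Hamming distance $r$ of a given word.

**Theorem 2 (Lower Bound)** *Let $q\ge2$, $w\ge d\ge1$ and $k\ge0$ be integers. Consider any of the following settings.*

*(a) $\mathcal N$ is any network with $q$-valued variables, treewidth $w$, and at most $d$ variables per family. The domain is the free one.*

*(b) $\mathcal N$ is a diagnostic network with $q$-valued causes and at most $d$ parents per sensor, and its cause graph has treewidth $w$. The domain is the proper one.*

*(c) $\mathcal N$ is any network with $(q+1)$-valued variables and at most $d$ variables per family, and its moral graph has treewidth $w$ once the childless variables are deleted. The domain allows all evidence and all normalized quantifications of the following kind. A variable takes a designated value $\bot$ with certainty if some parent does, and its parameters are positive otherwise.*

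*Then every compilation of $\mathcal N$ with loss at most $k$ on the domain has at least*
$$\frac{q^{\,w+1}}{V_q(w+1,\,3dk)}$$
*multiplication and division nodes.*

Part (a) applies to every structure. Parts (b) and (c) show that the bound is not an artifact of unnormalized parameters. The deletion in (c) lowers the treewidth by at most one.

The proof gives two strengthenings. Additions and subtractions may be treated as exact and omitted from $R$. Also, the output need only lie between $c_1\mathcal F$ and $c_2\mathcal F$ for some positive constants $c_1,c_2$.

For circuits using only addition, multiplication and nonnegative constants, Komarath, Pandey and Rahul [9] proved a bound of order $q^{w+1}$ for the corresponding polynomial of a fixed graph. Following Jerrum and Snir [8], they count the monomials to which one node can contribute, and we use the same counting scheme. They obtain a tree decomposition from the derivation of a monomial, and they use the fact that a monotone circuit never produces a wrong monomial.

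Neither step is available once terms can cancel. We replace the first by an identity satisfied by the $\mathsf{pd}$-messages, tested against a bramble, which is the dual obstruction to a tree decomposition. We replace the second by showing that one node can only mix instantiations that nearly agree on a large separator.

For $q=2$ and $3dk\le(w+1)/2$, the bound is at least $2^{(w+1)(1-H(3dk/(w+1)))}$, where $H$ is the binary entropy. With $d$ fixed, reducing the exponent $w$ by any constant fraction therefore requires loss $\Omega(w)$. When $w$ is linear in $n$, this can be stated without reference to $\eta$.

**Corollary 1 (Subexponential Compilations)** *There are a constant $\gamma>0$ and infinitely many binary diagnostic networks, with two parents per sensor and three sensors per cause, such that the following holds. If the network has $n$ variables, then every compilation on the proper domain with size below $2^{\gamma n}$ has loss greater than $\gamma n$. Moreover, the ratio $R/Pr(\mathbf e)^{1-\gamma}$ is unbounded on that domain.*

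In other words, as the evidence becomes unlikely, the worst-case number of digits lost is a constant fraction of $\log(1/Pr(\mathbf e))$.

## 4 Compiling with Controlled Cancellation

The Hamming ball in Theorem 2 leaves room for each unit of loss to save a factor polynomial in $w/k$. We show next that such savings occur.

We start with a graph $G_\ell$. It has three groups $\mathbf X_1,\mathbf X_2,\mathbf X_3$ of $\ell$ *terminals* each, with indices read modulo 3. Let $L=\binom{2\ell}2$. For $i=1,2,3$, add a *gadget* as follows:

- Attach to every terminal $v\in\mathbf X_i\cup\mathbf X_{i+1}$ a path $v,v_1,\dots,v_L$, using new vertices.
- Number the pairs of these terminals from 1 to $L$. If $\{u,v\}$ is pair number $j$, join $u_j$ to $v_j$.

Every vertex has degree at most three. Let $\mathcal N_\ell$ be the diagnostic network with a binary cause for each vertex of $G_\ell$ and a sensor for each edge. It has $O(\ell^3)$ variables.

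Given an integer $1\le r\le\ell$, put $g=\lfloor\log_2(\ell/r+1)\rfloor$ and $p=gr$. We compile $\mathcal N_\ell$ in four steps:

1. For each $i$, use variable elimination to sum out the sensors and nonterminal causes of gadget $i$. Multiply the result by the factors $\theta_x\lambda_x$ of the terminals in $\mathbf X_i$. This gives $2^\ell\times2^\ell$ matrices $M_1,M_2,M_3$ with
$$\mathcal F=\sum_{\mathbf x_1,\mathbf x_2,\mathbf x_3}M_1(\mathbf x_1,\mathbf x_2)\,M_2(\mathbf x_2,\mathbf x_3)\,M_3(\mathbf x_3,\mathbf x_1).\tag{1}$$

2. Partition $\{0,1\}^\ell$ into *cells*. To do so, choose $r$ disjoint blocks of $2^g-1$ coordinates. The Hamming code partitions the words on each block into balls of radius one and size $2^g$. A cell specifies one ball per block and fixes all remaining coordinates. It has $2^p$ elements and diameter at most $2r$.

3. For each triple of cells $K_1,K_2,K_3$, multiply the submatrices $M_1[K_1,K_2]$ and $M_2[K_2,K_3]$ by Strassen's algorithm [15]. Multiply entry $(\mathbf x_1,\mathbf x_3)$ of the result by $M_3(\mathbf x_3,\mathbf x_1)$.

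4. Add all these products in a balanced tree.

Writing a sum over pairwise constraints in the form (1) and applying fast matrix multiplication is the method of Williams [16]. Covering the Boolean cube by Hamming balls is familiar from satisfiability algorithms [2]. Here the cells serve a numerical purpose: they ensure that Strassen's algorithm only combines instantiations that differ in a few parameters.

**Theorem 3 (Upper Bound)** *Both $G_\ell$ and $\mathcal N_\ell$ have treewidth $w=3\ell-1$. The circuit above has no division, computes $\mathcal F$, and has size $O\big(2^w(7/8)^p\big)$. It has loss at most $6r$ on the free domain, and hence on the proper domain. More precisely, for some $T=O(\ell^3)$,*
$$R\le T\,48^p\,\eta^{-6r}\,\mathcal F,$$
*and the relative error in the standard model is at most $\big((1+\epsilon)^T-1\big)\,48^p\,\eta^{-6r}$.*

Taking $r=\lfloor k/6\rfloor$ and comparing with Theorem 2(b) gives the tradeoff.

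**Corollary 2 (Tradeoff)** *Let $w=3\ell-1$, and let $k$ be an integer with $6\le k\le w$. The smallest size $S$ of a compilation of $\mathcal N_\ell$ with loss at most $k$ on the proper domain satisfies*
$$2^w\Big(\frac{2w}k\Big)^{-6k}\ \le\ S\ \le\ O\Big(2^w\Big(\frac{2w}k\Big)^{-k/125}\Big).$$

For example, loss 6 already saves a fixed power of $w$ on these networks, and no constant loss saves more than a polynomial in $w$. The construction does not hide a large constant in Definition 2. By Theorem 3, a mantissa of $k\log_2(1/\eta)+O(k\log(2w/k))$ bits suffices for constant relative error.

## 5 Conclusion

We have shown that the size bound and the error bound of the differential approach limit one another. For binary networks with bounded families, in the settings of Theorem 2, loss $k$ removes at most $O(k\log(2w/k))$ from the exponent $w$. On some networks it removes that much.

The results have three limits. First, they do not cover branching, arithmetic outside the standard rounding model, or division by quantities that can vanish. Division of that kind is known to give exponential savings for other polynomials [5]. Second, loss describes the limit $\eta\to0$, so the lower bound says nothing about a circuit designed for one fixed range of parameters. Third, we have not determined the constant in the tradeoff, or which networks other than $\mathcal N_\ell$ attain it.

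## Appendix: Proofs

### A.1 Proof of Theorem 1

Fix an input, and perturb only node $i$, by a factor $1+\delta$. The change in the output is a polynomial $P(\delta)$ with $P'(0)=\mathsf{pd}(i)\mathsf{val}(i)$. Its degree is at most some $D$ that depends only on the circuit. By assumption, $|P|\le\mathcal F/2$ on $[-\epsilon,\epsilon]$. Bernstein's inequality for polynomials gives $|P'(0)|\le D\mathcal F/(2\epsilon)$. Now sum over $i$ and substitute $\epsilon=c'\eta^k$. ∎

### A.2 Proof of Theorem 2

**A common form.** Let $\mathbf V$ be a set of $N$ variables with $q$ values each, and let $J$ be a set of *tables*. Each table has a *scope* of at most $d$ variables, and every variable is in some scope. A table has one indeterminate *entry* for each instantiation of its scope. For an instantiation $\mathbf x$ of $\mathbf V$, write $t_{j,\mathbf x}$ for the entry of table $j$ selected by $\mathbf x$. Put

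$$Z(t)=\sum_{\mathbf x}\prod_{j\in J}t_{j,\mathbf x}.$$

Let $G$ be the graph joining variables that share a scope. We restrict the inputs of the circuit as follows.

- In (a), take empty evidence. The scopes are the families and the entries are the parameters.
- In (b), make the causes uniform and observe every sensor to be true. Each sensor gives a table on its parents. Its parameters are $t$ for true and $1-t$ for false, where $t$ is the relevant entry.
- In (c), observe each childless variable at a value other than $\bot$. This forces all variables to avoid $\bot$. Let $\mathbf V$ consist of the variables with children, restricted to their $q$ ordinary values. Each of them gives a table on its family, whose entries are its parameters, and $\bot$ receives the remaining probability. Each childless variable gives a table on its parents, whose entries are the parameters of the observed value. Its other $q$ values share the remaining probability equally.

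In every case $G$ has treewidth $w$, and each input node holds an affine function of $t$. If all entries lie in $(0,1/(2q))$, then the input belongs to the domain, $\eta=\min t$, and $\mathcal F=\kappa Z$ for a constant $\kappa>0$.

The point $t=0$ is in the closure of the domain, so no divisor vanishes there. Hence every $\mathsf{val}(i)$ and $\mathsf{pd}(i)$ is a power series in $t$ that converges near 0. We denote these series by $v_i$ and $p_i$.

**Three factors for each node.** Call a multiplication or division node *nonlinear*. We assign it three power series $(a,b,h)$.

- For a multiplication $i$, let $a,b$ be the values of the children, and let $h=p_i$.
- For a division $i$, let $a=v_i$, let $b$ be the divisor, and let $h=-p_i/b$. The dividend is then $ab$.

In both cases $abh=\pm p_iv_i$. The loss assumption thus gives a constant $c$ such that, for all small positive $t$,

$$|a(t)b(t)h(t)|\le c\,(\min t)^{-k}Z(t).\tag{2}$$

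This is the only use of that assumption.

**Lemma 1** *Let $U$ be a set of entries. Suppose each of $a,b,h$ has a monomial with nonzero coefficient that uses only entries in $U$. Then there is an instantiation $\mathbf z$ such that $t_{j,\mathbf z}\notin U$ for at most $k$ tables $j$.*

*Proof.* Suppose there is no such $\mathbf z$. Setting the entries outside $U$ to zero leaves each of $a,b,h$ nonzero as a power series, so their product is also nonzero. Fix small positive values for the entries in $U$ at which this restricted product does not vanish.

Now give all other entries the value $\eta$, and let $\eta\to0$. The left side of (2) tends to a positive limit. Every term of $Z$ has at least $k+1$ factors equal to $\eta$, so the right side tends to zero. This is a contradiction. ∎

**An identity for the backward pass.** Let $t'$ be a second copy of the entries.

**Lemma 2** *We have*
$$v_{\rm out}(t')-\sum_{\text{inputs }i}p_i(t)v_i(t')=\sum_{\text{nonlinear nodes}}h(t)\big[a(t')b(t')-a(t')b(t)-a(t)b(t')\big].\tag{3}$$

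*Proof.* For an edge from node $i$ to a child $j$, let $D_{ij}(t)$ be the derivative of the operation at $i$ with respect to that argument. A repeated child counts as two edges. By the chain rule,
$$p_j=[\,j\text{ is the output}\,]+\sum_{i\to j}p_iD_{ij}.$$
Multiply this equation, taken at $t$, by $v_j(t')$, and sum over all nodes $j$. After rearranging, the left side of (3) equals
$$\sum_{\text{operation nodes }i}p_i(t)\Big[v_i(t')-\sum_{i\to j}D_{ij}(t)\,v_j(t')\Big].$$
The bracket vanishes for an addition or subtraction. For a multiplication it is the bracket in (3). For a division it is
$$a(t')-\frac{a(t')b(t')}{b(t)}+\frac{a(t)b(t')}{b(t)},$$
which is the bracket in (3) multiplied by $-1/b(t)$. ∎

**Using the treewidth.** A *split* is an ordered partition $(A,B,C)$ of $J$, with empty parts allowed. Its *boundary* is the set of variables that occur in scopes from at least two parts. The split is *wide* if its boundary has at least $w+1$ variables.

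**Lemma 3** *There is a function $\varphi$ on subsets of $J$ such that $\varphi(J)=1$, $\varphi(P)=0$ whenever $|P|\le1$, and*
$$\varphi(A\cup B)=\varphi(A)+\varphi(B)$$
*for every split $(A,B,C)$ that is not wide.*

*Proof.* Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a collection of nonempty connected vertex sets that pairwise touch. By the theorem of Seymour and Thomas [14], a graph of treewidth $w$ has a bramble such that no set of at most $w$ vertices meets all its members. Fix such a bramble in $G$.

For $P\subseteq J$, let $I(P)$ be the set of variables that occur only in scopes from $P$. Define $\varphi(P)=1$ if $I(P)$ contains a member of the bramble, and $\varphi(P)=0$ otherwise. Then $\varphi$ is monotone, $\varphi(J)=1$ and $\varphi(\emptyset)=0$. If $P$ and $P'$ are disjoint, then $I(P)$ and $I(P')$ do not touch, so $\varphi(P)$ and $\varphi(P')$ cannot both be 1.

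If a member lay in $I(\{j\})$, the scope of $j$ would contain that member and all its neighbors. The scope would then meet every member, which is impossible as $d\le w$. Hence $\varphi(\{j\})=0$.

Finally, let $(A,B,C)$ be a split that is not wide. Some member avoids its boundary. Being connected, that member lies within one of $I(A),I(B),I(C)$. In the first two cases, both sides of the required equation are 1. In the third case, both are 0. ∎

For a power series $f$, let $f[\mathbf x,P]$ be the coefficient of $\prod_{j\in P}t_{j,\mathbf x}$ in $f$. A nonlinear node *serves* $\mathbf x$ if, for some wide split $(A,B,C)$,
$$a[\mathbf x,A]\;b[\mathbf x,B]\;h[\mathbf x,C]\ne0.$$

**Lemma 4** *Every instantiation is served by some nonlinear node.*

*Proof.* Fix $\mathbf x$. For each $P\subseteq J$, extract from both sides of (3) the coefficient of
$$\prod_{j\in P}t'_{j,\mathbf x}\prod_{j\notin P}t_{j,\mathbf x}.$$
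Multiply it by $\varphi(P)$, and sum over $P$.

On the left, the input nodes contribute nothing, since $v_i(t')$ is affine and $\varphi(P)=0$ for $|P|\le1$. The output contributes only at $P=J$, where it gives $v_{\rm out}[\mathbf x,J]=\kappa\neq0$.

On the right, the extracted monomial is squarefree, so its factorizations correspond to splits. We obtain
$$\sum_{\text{nonlinear nodes}}\ \sum_{(A,B,C)}\big(\varphi(A\cup B)-\varphi(A)-\varphi(B)\big)\,a[\mathbf x,A]\,b[\mathbf x,B]\,h[\mathbf x,C].$$
Some term must be nonzero, and its split is wide by Lemma 3. ∎

**Lemma 5** *Suppose a node serves $\mathbf x$ through the split $(A,B,C)$ and also serves $\mathbf y$. Then $\mathbf x$ and $\mathbf y$ differ on at most $3dk$ variables of the boundary of $(A,B,C)$.*

*Proof.* Let $(A',B',C')$ be a split through which the node serves $\mathbf y$. Put
$$U=\{t_{j,\mathbf y}:j\in A'\}\cup\{t_{j,\mathbf x}:j\notin A\}.$$
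The coefficients $a[\mathbf y,A']$, $b[\mathbf x,B]$ and $h[\mathbf x,C]$ are nonzero. Lemma 1 therefore gives an instantiation $\mathbf z$ for which $E=\{j:t_{j,\mathbf z}\notin U\}$ has at most $k$ elements.

Tables in $A\setminus A'$ have no entry in $U$, so they belong to $E$ and $|A\setminus A'|\le k$. Exchanging the roles of $\mathbf x$ and $\mathbf y$ shows that $|A'\setminus A|\le k$ as well.

Let $\partial A$ be the set of variables that occur both in a scope from $A$ and in a scope from outside $A$. Take $X\in\partial A$, occurring in tables $j\in A$ and $j'\notin A$. Suppose that $X$ occurs in no table of $E\cup(A'\setminus A)$.

- Since $j\in A$, the only entry of $j$ that can be in $U$ is $t_{j,\mathbf y}$. As $j\notin E$, the instantiations $\mathbf z$ and $\mathbf y$ agree on $X$.
- Since $j'\notin A\cup A'$, the only entry of $j'$ in $U$ is $t_{j',\mathbf x}$. As $j'\notin E$, the instantiations $\mathbf z$ and $\mathbf x$ agree on $X$.

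So $\mathbf x$ and $\mathbf y$ agree on $X$. The set $E\cup(A'\setminus A)$ has at most $2k$ tables, and hence $\mathbf x$ and $\mathbf y$ differ on at most $2dk$ variables of $\partial A$.

Lemma 1 is symmetric in $a,b,h$, so the same bound holds for $\partial B$ and $\partial C$. Each boundary variable lies in at least two of these three sets. The number of differences on the boundary is therefore at most $3\cdot2dk/2=3dk$. ∎

**Counting.** Consider a node that serves some $\mathbf x$, and fix $w+1$ boundary variables of a split through which it does so. By Lemma 5, the node serves at most $q^{N-w-1}V_q(w+1,3dk)$ instantiations. By Lemma 4, all $q^N$ instantiations are served. Dividing gives the theorem. ∎

**The two strengthenings.** Inequality (2) involves only nonlinear nodes, which gives the first.

For the second, the value of the output was used only to show that $v_{\rm out}[\mathbf x,J]\neq0$. Suppose $c_1\mathcal F\le v_{\rm out}\le c_2\mathcal F$, and set to zero all entries not selected by $\mathbf x$. By continuity, the resulting series lies between $c_1\kappa m$ and $c_2\kappa m$ for small nonnegative entries, where $m=\prod_jt_{j,\mathbf x}$. It thus vanishes on each coordinate hyperplane, so it is divisible by $m$. The quotient has constant term at least $c_1\kappa>0$, as required.

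### A.3 Proof of Corollary 1

Cubic expanders have treewidth linear in their number of vertices [6, 13]. Use them as cause graphs, with one sensor per edge. Then $w\ge\beta n$ for a constant $\beta>0$.

Take $\gamma=\beta/30$ and $k=\lceil\gamma n\rceil$. For large $n$ we have $6k\le(w+1)/4$. By Theorem 2(b) with $d=2$, loss at most $k$ requires size at least
$$2^{(1-H(1/4))w}\ge2^{0.18\beta n}\ge2^{\gamma n}.$$
This proves the first claim. If $R\le c\,Pr(\mathbf e)^{1-\gamma}$ throughout the domain, then $Pr(\mathbf e)\ge\eta^n$ gives $R\le c\,\eta^{-k}Pr(\mathbf e)$. The loss is then at most $k$, which proves the second claim. ∎

### A.4 Proof of Theorem 3

**Treewidth.** Contracting every path of $G_\ell$ into its terminal gives the complete graph on $3\ell$ vertices. Both treewidths are therefore at least $3\ell-1$.

For the upper bound, first eliminate the sensors, each of which has two adjacent neighbors. In each gadget, eliminate the vertices at position $L$, then those at position $L-1$, and so on. The current table always involves one vertex from each of the $2\ell$ paths, and each elimination involves one further vertex. Eliminate the $3\ell$ terminals last. No step involves more than $\max(3,2\ell+1,3\ell)=3\ell$ variables.

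**Size.** With this order, Step 1 uses $O(\ell^34^\ell)$ nodes. There are $8^{\ell-p}$ triples of cells, and each takes $O(7^p)$ nodes in Steps 3 and 4. These steps evaluate (1) using $O(8^\ell(7/8)^p)$ nodes. Since $p\le r(2^g-1)\le\ell$, we have $8^\ell(7/8)^p\ge7^\ell$, which absorbs the cost of Step 1.

**Expanding the circuit.** Expand the output into signed terms by choosing one child at each addition or subtraction and both children at each multiplication. Let $\mathcal F^+$ be the sum of the absolute values of the terms. It is the output obtained when all subtractions are replaced by additions.

A term uses one entry of each $M_i$, so it passes through $O(\ell^3)$ nodes of Step 1. It also passes through $O(p)$ nodes of Step 3 and $O(\ell)$ nodes of Step 4. Let $T=O(\ell^3)$ bound the total.

Rounding multiplies each term by at most $T$ factors $1+\delta_i$. The error is therefore at most $((1+\epsilon)^T-1)\mathcal F^+$. Since $\mathsf{pd}(i)\mathsf{val}(i)$ is the derivative of the output with respect to $\delta_i$ at zero, we also have $R\le T\mathcal F^+$. It remains to show that
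$$\mathcal F^+\le48^p\,\eta^{-6r}\,\mathcal F.\tag{4}$$

**Neighboring entries are comparable.** Summing out a sensor leaves the factor $\theta_{s\mathbf u}\lambda_s+\theta_{\bar s\mathbf u}\lambda_{\bar s}$. At least one of its indicators is 1 and all parameters lie in $[\eta,1]$. Changing $\mathbf u$ therefore changes this factor by a ratio of at most $1/\eta$.

In the sum that defines $M_i$, a terminal of $\mathbf X_{i+1}$ occurs in exactly one such factor, the one for the first edge of its path, and nowhere else. Hence
$$M_i(\mathbf x,\mathbf y)\le\eta^{-\mathrm{dist}(\mathbf y,\mathbf y')}M_i(\mathbf x,\mathbf y').\tag{5}$$

**One triple of cells.** Let $\mu_i$ be the largest entry of $M_i[K_i,K_{i+1}]$, and let $\mathbf x_i^*\in K_i$ be its row. Cells have diameter at most $2r$, so (5) gives $\mu_i\le\eta^{-2r}M_i(\mathbf x_i^*,\mathbf x_{i+1}^*)$. Thus
$$\mu_1\mu_2\mu_3\le\eta^{-6r}M_1(\mathbf x_1^*,\mathbf x_2^*)\,M_2(\mathbf x_2^*,\mathbf x_3^*)\,M_3(\mathbf x_3^*,\mathbf x_1^*).\tag{6}$$

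In one level of Strassen's algorithm, each output block expands into at most $4+2+2+4=12$ signed products of input blocks (cf. [7]). After $p$ levels, each output entry expands into at most $12^p$ signed products of input entries. There are $4^p$ output entries, so the triple contributes at most $48^p\mu_1\mu_2\mu_3$ to $\mathcal F^+$.

The product of the three entries in (6) is a term of (1), and different triples of cells give different terms. Summing over triples proves (4). ∎

### A.5 Proof of Corollary 2

Theorem 2(b) with $q=d=2$ gives $S\ge2^{w+1}/V_2(w+1,6k)$. If $6k\le w+1$, then
$$V_2(w+1,6k)\le\Big(\frac{e(w+1)}{6k}\Big)^{6k}\le\Big(\frac{2w}k\Big)^{6k}.$$
Otherwise $V_2(w+1,6k)=2^{w+1}\le2^{6k}\le(2w/k)^{6k}$. This proves the lower bound.

For the upper bound, take $r=\lfloor k/6\rfloor$ in Theorem 3. Then $k/12\le r\le\ell$ and $\ell/r\ge2w/k$. Also $g\ge\frac12\log_2(\ell/r+1)$, so $p\ge\frac k{24}\log_2(2w/k)$. Since $\log_2(8/7)>24/125$, we get $(7/8)^p\le(2w/k)^{-k/125}$. ∎

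## References

[1] D. Bini and G. Lotti. Stability of fast algorithms for matrix multiplication. *Numerische Mathematik* 36, 1980.

[2] E. Dantsin, A. Goerdt, E. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan and U. Schöning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theoretical Computer Science* 289, 2002.

[3] A. Darwiche. A differential approach to inference in Bayesian networks. *UAI*, 2000. arXiv:1301.3847.

[4] J. Demmel, I. Dumitriu and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350, 2005.

[5] S. Fomin, D. Grigoriev and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. arXiv:1307.8425, 2013.

[6] M. Grohe and D. Marx. On tree width, bramble size, and expansion. *Journal of Combinatorial Theory B* 99, 2009.

[7] N. Higham. *Accuracy and Stability of Numerical Algorithms*, second edition. SIAM, 2002.

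[8] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

[9] B. Komarath, A. Pandey and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778, 2020.

[10] J. Kwisthout, H. Bodlaender and L. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. *ECAI*, 2010.

[11] W. Miller. Computational complexity and numerical stability. *SIAM Journal on Computing* 4, 1975.

[12] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[13] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43, 2006.

[14] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B* 58, 1993.

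[15] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik* 13, 1969.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

[17] *A refutation of #ETH via ring CSPs, and its algorithmic consequences.* arXiv:2612.34699, 2026. See Corollary 37 and the discussion after it.

[18] *Precision complexity of algebraic computation: from border rank to quantization and dropout.* arXiv:2612.21447, 2026.
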